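\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tilt}{Tilt}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Monotone Stochastic Variational Inequalities on Semidefinite Matrix Spaces without a Matrix Exponential at Every Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
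\maketitle

\begin{abstract}
We study merely monotone stochastic variational inequalities over the $n\times n$ positive semidefinite matrices of trace one. Majlesinasab, Yousefian and Feizollahi bound the expected gap of matrix mirror descent by $3C\sqrt{\log n/T}$, using $T$ samples and $T$ matrix exponentials. We obtain this bound from the same number of samples with far fewer exponentials. Our method computes a factor of the exponential occasionally, and in between it updates groups of columns of that factor on a dyadic schedule. There are three results. (i) With no smoothness or structural assumption, $\tO(\sqrt T)$ exponentials and two matrix products per iteration suffice. (ii) Suppose the samples have $m$ nonzero positions and each row of the mapping varies in at most $\kappa$ dimensions. Then no exponential is needed, and an iteration costs $\tO(m(\kappa+\min\{\kappa T^{1/4},nT^{-1/4}\}))$ operations on average. (iii) As a special case, the MaxCut semidefinite relaxation is solved to accuracy $\epsilon$ in $\tO(m/\epsilon^{2.5})$ operations. This improves the $\tO(m/\epsilon^{3.5})$ bound of Lee and Padmanabhan.
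\end{abstract}

\section{Introduction}
Variational inequalities (VIs) give a common description of convex minimization, saddle-point problems and Nash games. When the decision is a covariance or density matrix, the natural feasible set is $\X=\{X\in\mathbb S_n: X\succeq0,\ \tr X=1\}$. Let $F(X)=\E[\Phi(X,\xi)]$ be a monotone mapping on $\X$ that can only be sampled. We seek a matrix with a small value of the gap
\begin{equation}
G(X)=\sup_{Z\in\X}\ip{F(Z)}{X-Z},
\end{equation}
whose zeros are the weak solutions of the VI.

Majlesinasab, Yousefian and Feizollahi \cite{MYF} analyze averaging matrix stochastic mirror descent (AM-SMD). For samples with $\E\|\Phi\|^2\le C^2$, their main theorem states that
\begin{equation}\label{eq:source}
\E[G(\overline X_T)]\le 3C\sqrt{\frac{\log n}{T}} .
\end{equation}
The order of \eqref{eq:source} cannot be lowered, since constant diagonal mappings already contain the problem of choosing the best of $n$ noisy coordinates. The work needed to attain it can be lowered. AM-SMD was designed to avoid a semidefinite subproblem in each iteration, but its update still requires a full matrix exponential. This paper removes that requirement.

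\subsection{Motivating examples}
\textit{Wireless links.} Consider a real link with $n$ transmit antennas, $r$ receive antennas and channel $K\in\mathbb R^{r\times n}$. Throughput maximization has the mapping $F(X)=-K^\top(I+KXK^\top)^{-1}K$, and feedback errors add a dense noise matrix, as in the experiments of \cite{MYF}. The mapping is nonlinear, but each of its rows stays in a space of dimension at most $r$.

\textit{Semidefinite programs with diagonal constraints.} An exact penalty for the MaxCut relaxation leads to a mapping that is a fixed sparse matrix plus a diagonal matrix. The diagonal part is a discontinuous function of $X$. Each row stays in a space of dimension at most two.

In both examples the iterates of AM-SMD have full rank and are in general dense.

\subsection{Existing methods}
Table \ref{tbl} compares the closest methods. The parameters $m\le n^2$ and $\kappa\le n$ are given in Definition \ref{def:structure}.

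\begin{table}[ht]
\centering\small
\caption{Work to reach accuracy $\epsilon$ when $C=1$, without logarithmic factors}\label{tbl}
\begin{tabular}{|l|l|l|}
\hline
Scheme & Problem class & Arithmetic operations\\ \hline
AM-SMD \cite{MYF,MYF2} & monotone, stochastic & $\min\{n^3\epsilon^{-2},\ mn\epsilon^{-5/2}\}$\\ \hline
Fresh sketch at every step \cite{AK} & monotone, stochastic & $m\kappa\epsilon^{-9/2}$\\ \hline
Rank-one sketch \cite{CDST} & bilinear & $m\epsilon^{-5/2}$\\ \hline
Lazy mirror descent \cite{LP} & diagonal constraints & $m\epsilon^{-7/2}$\\ \hline
\textbf{This paper} & monotone, stochastic & $m\kappa\epsilon^{-2}+\min\{m\kappa\epsilon^{-5/2},\ mn\epsilon^{-3/2}\}$\\ \hline
\end{tabular}

\smallskip
The first two rows are our accounting of the cited techniques in the present setting, with polynomial approximation of the exponential allowed. Fast matrix multiplication replaces $n^3$ by $n^\omega$.
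\end{table}

\textbf{Stochastic approximation schemes:} Stochastic mirror descent \cite{NJLS} and stochastic mirror-prox \cite{JNT} attain the order $T^{-1/2}$. For Lipschitz mappings, mini-batching reduces the number of prox steps. For nonsmooth mappings these methods take of order $T$ prox steps. Recent work adapts to unknown continuity and noise \cite{CRSN} or computes strong solutions \cite{JLZ}, with oracle calls as the main cost measure. Thekumparampil et al.\ \cite{TJNO} need only $O(1/\epsilon)$ projections for nonsmooth convex minimization. Their method is Euclidean and queries points outside the feasible set.

\textbf{Sketched exponential learning:} The exponential update goes back to \cite{TRW}. Arora and Kale \cite{AK} apply the exponential to $\tO(\epsilon^{-2})$ random vectors in each iteration. Randomized mirror-prox \cite{BBN} and the constant-rank sketches of \cite{AL,CDST} use fewer vectors. The sketches of \cite{AL,CDST} require the current loss matrix to be conditionally independent of the current sketch. This can be arranged in bilinear problems, but it fails when a nonlinear $F$ is evaluated at the sketched point. The low-rank mirror-prox method of \cite{GK} requires strict complementarity and a warm start.

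\textbf{Semidefinite programming:} The closest work is that of Lee and Padmanabhan \cite{LP}. For diagonal constraints, they alternate accurate evaluations of the exponential with cheap estimates of its increments. For such programs it is also known that rank $O(1/\epsilon)$ suffices for accuracy $\epsilon$ \cite{MMMO}.

Our contributions are as follows.

\textit{(i) A dyadic matrix stochastic mirror descent (DM-SMD) method:} It satisfies \eqref{eq:source} for every monotone mapping and uses $\tO(\sqrt T)$ exponentials. All its queries are feasible.

\textit{(ii) Iterations of nearly linear cost:} With a sketched factor, the same bound holds at the cost in the last row of Table \ref{tbl}. One sketch is reused for about $\sqrt T$ iterations, although the oracle's answers depend on it.

\textit{(iii) An application:} We gain a factor $1/\epsilon$ over \cite{LP}, which is the best nearly linear time bound that we know of for the MaxCut relaxation.

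Several ingredients are borrowed. Sketching a square root of the exponential comes from \cite{AK}, and recomputing it rarely comes from \cite{LP}. Our column update is a step of Oja's rule \cite{Oja}, and the schedule is that of a binary indexed tree \cite{Fen}. The noise is handled by an auxiliary sequence, as in \cite{NJLS,MYF}. The new step is that we do not track the mirror descent iterate. The dyadic updates instead earn a quadratic gain, which pays for both the stale exponential and the sketching error.

Section \ref{sec:alg} describes the method and Section \ref{sec:conv} analyzes it. Section \ref{sec:app} treats diagonal constraints, and Section \ref{sec:concl} concludes.

\textbf{Notation.} $\mathbb S_n$ is the space of real symmetric matrices and $\ip AB=\tr(A^\top B)$. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Only the symmetric part of $\Phi$ affects $G$, so we take $\Phi\in\mathbb S_n$. We write $x_+=\max\{x,0\}$, and $\tO$ hides powers of $\log(nT)$. We count exact real operations, including scalar elementary functions, performed outside the oracle.

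\section{Algorithm outline}\label{sec:alg}
\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $\ip{F(X)-F(Z)}{X-Z}\ge0$ for all $X,Z\in\X$.
\item[(b)] $\E[\Phi(X,\xi)]=F(X)$ and $\E\|\Phi(X,\xi)\|^2\le C^2$ for all $X\in\X$.
\item[(c)] The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, independent of the random choices of the algorithm.
\end{itemize}
\end{assumption}
Continuity of $F$ is not needed. The next definition imposes no restriction, because $m=n^2$ and $\kappa=n$ are always allowed.

\begin{defn}[Structure parameters]\label{def:structure}
Let $m$ be the size of a known set of matrix positions that contains the diagonal, the supports of all samples, and the entries of $X$ that the oracle reads. Let $\V\subseteq\mathbb S_n$ be the span of $I$, of all values $F(X)$, and of all differences $\Phi(X,\xi)-\Phi(X',\xi)$. Let $\kappa\le n$ be an integer such that, for some orthonormal basis $u_1,\dots,u_n$,
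\[
\dim\{Su_i:S\in\V\}\le\kappa\qquad\text{for all } i.
\]
\end{defn}
The algorithm uses the number $\kappa$, but neither $\V$ nor the basis. Additive noise that does not depend on $X$ does not enter $\V$. Thus one can take $\kappa\le r+1$ in the wireless example. If the set of positions has at most $d$ entries in each row, one can take $\kappa=d$.

Let $\psi(Y)=\log\tr e^Y$. Its gradient $\nabla\psi(Y)=e^Y/\tr e^Y$ is the update map of AM-SMD. We use the following standard facts.

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex, $\psi(0)=\log n$, and $\psi(Y)\ge\lambda_{\max}(Y)$. For all $Y,S\in\mathbb S_n$,
\begin{align}
&\|\nabla\psi(Y+S)-\nabla\psi(Y)\|_1\le\|S\|,\qquad
\psi(Y+S)\le\psi(Y)+\ip{\nabla\psi(Y)}S+\tfrac12\|S\|^2,\label{eq:smooth}\\
&\psi(Y+S)\le\psi(Y)+\log\ip{\nabla\psi(Y)}{e^S}.\label{eq:GT}
\end{align}
\end{lemma}
Relation \eqref{eq:smooth} is dual to the $1$-strong convexity of the quantum entropy in the trace norm \cite{Yu}. Relation \eqref{eq:GT} is the Golden--Thompson inequality. The next lemma combines known tools and is proved in the Appendix.

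\begin{lemma}\label{lem:poly}
Let $Y\in\mathbb S_n$ and $0<p<1/2$, and put $q=\sqrt{2+\|Y\|}\,\log(n(2+\|Y\|)/p)$. There is a randomized procedure that uses $O(q)$ products of $Y$ with a vector and $O(nq+q^2)$ other operations. It finds a polynomial $P$ of degree $O(q)$ such that $R=P(Y)/\|P(Y)\|_F$ satisfies
\begin{equation}\label{eq:factor}
\E\|RR^\top-\nabla\psi(Y)\|_1\le p .
\end{equation}
Here $R=I/\sqrt n$ by convention if $P(Y)=0$.
\end{lemma}

\textit{Parameters.} Let $n\ge2$ and $T\ge2\log n$. For smaller $T$, \eqref{eq:source} is trivial because $G\le2C$. Fix $0<\gamma\le1/100$. Constants hidden in $O$ and $\tO$ may depend on $\gamma$. Set
\[
\tau=\sqrt{\frac{2\log n}T},\quad \eta=\frac\tau C,\quad \ell=\lceil\log_2(nT)\rceil,\quad
\mu=\frac{\gamma^3}\ell,\quad p=\Big(\frac{\gamma\tau}{8\ell}\Big)^2 .
\]
Let $L$ be the largest nonnegative integer with $2^L\tau\le\mu$, and let $L=0$ if there is none. The iterations are divided into \emph{epochs} of length $B=2^L$. Since $T^{-1/2}\le\tau\le1$,
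\begin{equation}\label{eq:B}
L\le\ell,\qquad \mu/2<B\tau\le1,\qquad\text{and}\qquad B\tau\le\mu,\ \ B\le\gamma T\quad\text{if }L\ge1 .
\end{equation}
We also use the coefficients
\[
a_j=\tfrac12+2\gamma+4\mu(L-1-j),\qquad -1\le j\le L-1,
\]
all of which are at most $0.53$.

\textit{Splittings.} At the start of an epoch, the current dual matrix $Y$ is converted into matrices $W_0,\dots,W_L$ with $n$ rows and $\sum_j\|W_j\|_F^2=1$. There are two options.

\begin{defn}[Exact splitting]
Put $R=e^{Y/2}/\|e^{Y/2}\|_F$. Set $W_j=2^{(j-L)/2}R$ for $j<L$, and $W_L=2^{-L/2}R$.
\end{defn}

\begin{defn}[Sketched splitting]\label{def:sketch}
Put $\delta=\gamma\mu/4$, and let $c_0$ be the absolute constant of Lemma \ref{lem:srht}. Let $k_*$ be the least power of two with
\[
k_*\ge c_0\delta^{-2}(\kappa+1)\log^2(2nN/p),
\]
where $N$ is the least power of two with $N\ge\max\{n,2\ell k_*\}$. Put
\[
k=\min\{N,2k_*B\},\qquad k_j=\max\{k_*,2^{j-L-1}k\}\quad(0\le j<L).
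\]
Multiply the rows of the $N\times N$ Walsh--Hadamard matrix, whose entries are $\pm1$, by independent random signs. Let $\Gamma$ consist of the first $n$ rows of $k$ columns drawn uniformly without replacement. Take $P$ and $R$ from Lemma \ref{lem:poly}, and set $W=P(Y)\Gamma/\|P(Y)\Gamma\|_F$. If $P(Y)\Gamma=0$, use $\Gamma$ in its place. Divide the columns of $W$ into groups $W_0,\dots,W_{L-1}$ of sizes $k_0,\dots,k_{L-1}$ and a remaining group $W_L$.
\end{defn}
The groups fit, because $k\ge2Lk_*$ and hence $\sum_{j<L}k_j\le Lk_*+k/2\le k$. Moreover,
\begin{equation}\label{eq:sizes}
k_*=O(\kappa\ell^4),\qquad N=\tO(n),\qquad k_j\le2^jk_* .
\end{equation}
In the sketched splitting, $R$ appears only in the analysis.

\textit{The update.} For $W\ne0$ and $S\in\mathbb S_n$, put $\alpha=\|W\|_F^2$ and
\[
V=\frac1\alpha\Big(S-\frac{\ip W{SW}}\alpha I\Big)W,\qquad
\Tilt(W,S)=\sqrt\alpha\,\frac{W+V}{\|W+V\|_F}.
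\]
This is well defined because $\ip WV=0$. We set $\Tilt(0,S)=0$. A tilt preserves the Frobenius norm, so every query of Algorithm \ref{alg} lies in $\X$.

\begin{algorithm}[ht]
\caption{Dyadic Matrix Stochastic Mirror Descent (DM-SMD)}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialization}: $Y_0:=0$.
\FOR{$t=0,1,\dots,T-1$}
\IF{$B$ divides $t$}
\STATE Compute a splitting $W_0,\dots,W_L$ of $Y_t$. Set $\widetilde W_j:=W_j$ for all $j$.
\ELSE
\STATE Let $2^j$ be the largest power of two that divides $t$.
\STATE Set $\widetilde W_j:=\Tilt\big(W_j,\,a_j(Y_t-Y_{t-2^j})\big)$, and $\widetilde W_i:=W_i$ for $i<j$.
\ENDIF
\STATE Set $X_t:=\sum_{j=0}^L\widetilde W_j\widetilde W_j^\top$ and $Y_{t+1}:=Y_t-\eta\Phi(X_t,\xi_t)$.
\ENDFOR
\STATE Return $\overline X_T:=\frac1T\sum_{t<T}X_t$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
We bound the usual residual of the sequence of queries.

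\begin{defn}[Residual]
$\Res_T=\sup_{Z\in\X}\frac1T\sum_{t<T}\ip{F(X_t)}{X_t-Z}$.
\end{defn}
Monotonicity gives $G(\overline X_T)\le\Res_T$. If $F$ is a subgradient mapping of a convex function $f$, then also $f(\overline X_T)-\min_\X f\le\Res_T$.

\begin{defn}[Covariance]
For $Z\in\X$ and $S,S'\in\mathbb S_n$, let
\[
\Cov_Z(S,S')=\tr(ZSS')-\ip ZS\ip Z{S'},\qquad |S|_Z^2=\Cov_Z(S,S).
\]
\end{defn}
This is a symmetric positive semidefinite bilinear form. It does not change when a multiple of $I$ is added to either argument. If $Z=UU^\top$, then $|S|_Z=\|(S-\ip ZSI)U\|_F\le\|S\|$.

The first lemma gives the effect of one tilt. Its error term is linear in $\|S'\|$, which is why Assumption \ref{ass}(b) will be enough.

\begin{lemma}\label{lem:tilt}
Let $W\ne0$, $\alpha=\|W\|_F^2$, $Z=WW^\top/\alpha$ and $W'=\Tilt(W,S)$. For every $S'\in\mathbb S_n$,
\[
\ip{S'}{W'W'^\top-WW^\top}\ge2\Cov_Z(S,S')-\frac3\alpha\|S'\|\,|S|_Z^2 .
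\]
\end{lemma}
\begin{proof}
Put $U=W/\sqrt\alpha$, $U'=\alpha^{-1}(S-\ip ZSI)U$ and $A=S'-\ip Z{S'}I$. Let $\nu=\|U'\|_F=|S|_Z/\alpha$. Since $\ip U{U'}=0$ and $\ip U{AU}=0$, the left side equals
\[
\alpha\,\frac{2\ip{AU}{U'}+\ip{AU'}{U'}}{1+\nu^2}.
\]
We have $\alpha\ip{AU}{U'}=\Cov_Z(S,S')$ and $|\ip{AU}{U'}|\le\|S'\|\nu$. Removing the denominator from the first term therefore changes it by at most $2\alpha\|S'\|\nu^3/(1+\nu^2)\le\alpha\|S'\|\nu^2$. The second term is at least $-2\alpha\|S'\|\nu^2$, because $\|A\|\le2\|S'\|$.
\end{proof}

Put $H_t=-\eta\Phi(X_t,\xi_t)$. Complete the last epoch by setting $H_t=0$ for $t\ge T$. Let $\F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$ and by all random choices made before query $t$. Then
\begin{equation}\label{eq:moments}
\E[H_t\mid\F_t]\in\V,\qquad \E[\|H_t\|^2\mid\F_t]\le\tau^2 .
\end{equation}

We now fix one epoch, starting at time $t_0$. In Lemmas \ref{lem:split}--\ref{lem:pot}, sums over $t$ run over this epoch. Write
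\[
Y=Y_{t_0},\quad X=RR^\top,\quad \widehat X=\sum_jW_jW_j^\top,\quad \alpha_j=\|W_j\|_F^2,\quad S=\sum_tH_t,\quad v=B\tau^2,
\]
and $Z_j=W_jW_j^\top/\alpha_j$ when $\alpha_j>0$. For $0\le j\le L$, divide the epoch into consecutive intervals of length $2^j$, called the intervals of level $j$. For such an interval $D$, let $S_D=\sum_{t\in D}H_t$. For $j<L$, a \emph{pair} $(D,D')$ of level $j$ consists of the first and second halves of an interval of level $j+1$.

The next lemma contains all that we need from the splitting. It is proved in the Appendix.

\begin{lemma}\label{lem:split}
Both splittings have the following properties.
\begin{itemize}
\item[(a)] There is an event $\mathcal A\in\F_{t_0}$ of probability at least $1-p$ on which
\[
|\ip{\widehat X-X}{A}|\le\gamma\sqrt v\,|A|_X\qquad\text{for all }A\in\V.
\]
\item[(b)] Let $(D,D')$ be a pair of level $j$. There is an event $\mathcal A_D\in\F_{\min D'}$ of probability at least $1-p$ on which $\alpha_j\ge2^{j-L-2}$ and
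\[
|\Cov_{Z_j}(A,A')-\Cov_X(A,A')|\le\mu|A|_X|A'|_X\qquad\text{for all }A,A'\in\V+\mathbb RS_D .
\]
\end{itemize}
\end{lemma}

Put $b=\frac12+\gamma$. We compare both the gain of the algorithm and the growth of $\psi$ with the quantity
\[
\Theta(X)=\ip XS+b|S|_X^2-b\sum_t|H_t|_X^2 .
\]

\begin{lemma}\label{lem:gain}
$\E\sum_t\ip{H_t}{X_t}\ge\E\,\Theta(X)-2\gamma v$.
\end{lemma}
\begin{proof}
Let $(D,D')$ be a pair of level $j$. The group $\widetilde W_j$ equals $W_j$ during $D$, and it equals $W_D:=\Tilt(W_j,a_jS_D)$ during $D'$. Hence
\begin{equation}\label{eq:decomp}
\sum_t\ip{H_t}{X_t}=\ip S{\widehat X}+\sum_{j<L}\ \sum_{(D,D')\text{ of level }j}g_D,\qquad
g_D=\ip{S_{D'}}{W_DW_D^\top-W_jW_j^\top}.
\end{equation}

\textit{One pair.} Put $\F=\F_{\min D'}$ and $A=\E[S_{D'}\mid\F]$. By \eqref{eq:moments}, $A\in\V$ and $\E[\|S_{D'}\|\mid\F]\le2^j\tau$. Pairs exist only if $L\ge1$, so $B\tau\le\mu$. On $\mathcal A_D$, Lemmas \ref{lem:tilt} and \ref{lem:split}(b) give
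\begin{align*}
\E[g_D\mid\F]&\ge2a_j\Cov_{Z_j}(S_D,A)-12a_j^2B\tau\,|S_D|_{Z_j}^2\\
&\ge2a_j\Cov_X(S_D,A)-2a_j\mu|S_D|_X|A|_X-12a_j^2\mu(1+\mu)|S_D|_X^2\\
&\ge2a_j\Cov_X(S_D,A)-4\mu\big(|S_D|_X^2+|A|_X^2\big).
\end{align*}
The last step uses $a_j\le0.53$ and $\mu\le10^{-6}$.

Off $\mathcal A_D$, we use $g_D\ge-2\|S_{D'}\|$ and $2a_j\Cov_X(S_D,A)\le2^{j+1}\tau\|S_D\|$. The last bound on $\E[g_D\mid\F]$ then holds after subtracting $2^{j+1}\tau(1+\|S_D\|)$. Since $\E\|S_D\|^2\le(2^j\tau)^2\le1$, the Cauchy--Schwarz inequality bounds the expected correction by $2^{j+2}\tau\sqrt p$. Jensen's inequality gives $\E|A|_X^2\le\E|S_{D'}|_X^2$. Therefore
\begin{equation}\label{eq:pair}
\E g_D\ge2a_j\E\Cov_X(S_D,S_{D'})-4\mu\,\E\big[|S_D|_X^2+|S_{D'}|_X^2\big]-2^{j+2}\tau\sqrt p .
\end{equation}

\textit{All pairs.} Let $Q_j$ be the sum of $\E|S_D|_X^2$ over all intervals $D$ of level $j$. Thus $Q_0=\E\sum_t|H_t|_X^2\le v$ and $Q_L=\E|S|_X^2$. There are $B/2^{j+1}$ pairs of level $j$, and
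\[
2\Cov_X(S_D,S_{D'})=|S_D+S_{D'}|_X^2-|S_D|_X^2-|S_{D'}|_X^2 .
\]
So the sum of the right side of \eqref{eq:pair} over these pairs is
\[
a_j(Q_{j+1}-Q_j)-4\mu Q_j-2B\tau\sqrt p=a_jQ_{j+1}-a_{j-1}Q_j-2B\tau\sqrt p .
\]
This telescopes over $j$. Since $a_{L-1}=b+\gamma$ and $a_{-1}\le b+\gamma+4\gamma^3$,
\begin{equation}\label{eq:tele}
\E\sum_{j,D}g_D\ge(b+\gamma)Q_L-(b+\gamma+4\gamma^3)Q_0-2LB\tau\sqrt p .
\end{equation}
This also holds for $L=0$, when the sum is empty and $Q_L=Q_0$.

\textit{The linear term.} Put $A=\E[S\mid\F_{t_0}]$, so that $A\in\V$ and $\|A\|\le B\tau$. By Lemma \ref{lem:split}(a) and Jensen's inequality,
\begin{equation}\label{eq:lin}
\E\ip S{\widehat X-X}\ge-\gamma\sqrt v\,\E|A|_X-2B\tau p\ge-\gamma Q_L-\frac{\gamma v}4-2B\tau\sqrt p .
\end{equation}
Insert \eqref{eq:tele} and \eqref{eq:lin} in \eqref{eq:decomp}. The choice of $p$ gives $2(L+1)B\tau\sqrt p\le\gamma v/2$. The total loss relative to $\E\,\Theta(X)$ is thus at most $(\gamma+4\gamma^3+\gamma/4+\gamma/2)v\le2\gamma v$.
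\end{proof}

Next we bound the growth of $\psi$. The samples may be unbounded, so a Taylor expansion alone is not enough.

\begin{lemma}\label{lem:pot}
$\E[\psi(Y+S)-\psi(Y)]\le\E\,\Theta(X)+(\frac12+5\gamma)v$.
\end{lemma}
\begin{proof}
Let $X^\circ=\nabla\psi(Y)$, write $|\cdot|=|\cdot|_{X^\circ}$, and define
\[
h(A)=\psi(Y+A)-\psi(Y)-\ip{X^\circ}A-b|A|^2 .
\]
We first show that
\begin{equation}\label{eq:small}
h(A)\le0\qquad\text{if }\|A\|\le\gamma .
\end{equation}
The matrix $A_0=A-\ip{X^\circ}AI$ has $h(A_0)=h(A)$ and $\|A_0\|\le2\gamma$. For $|x|\le2\gamma$ we have $e^x\le1+x+bx^2$. So \eqref{eq:GT} gives $\psi(Y+A_0)-\psi(Y)\le\log(1+b|A|^2)$, which proves \eqref{eq:small}.

We claim that for all $A,H\in\mathbb S_n$, with $z=(\|A\|-\gamma^2)_+$,
\begin{equation}\label{eq:step}
h(A+H)_+\le h(A)_++3z\|H\|+(\tfrac12+3\gamma)\|H\|^2-b|H|^2 .
\end{equation}
The right side is nonnegative. By \eqref{eq:small}, it therefore suffices to bound $h(A+H)$ when $\|A+H\|>\gamma$. In that case $\gamma-\gamma^2<z+\|H\|$, so
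\[
\|A\|\le z+\gamma^2=z+\frac{\gamma(\gamma-\gamma^2)}{1-\gamma}\le\frac{z+\gamma\|H\|}{1-\gamma}.
\]
By \eqref{eq:smooth} and the expansion of $|A+H|^2$,
\[
h(A+H)\le h(A)+(1+2b)\|A\|\|H\|+\tfrac12\|H\|^2-b|H|^2 .
\]
Since $(1+2b)/(1-\gamma)\le3$, the claim follows.

Apply \eqref{eq:step} with $H=H_t$ and $A=A_t:=\sum_{t_0\le s<t}H_s$. Summing over the epoch and using \eqref{eq:moments}, we get
\begin{equation}\label{eq:sumstep}
\E\Big[h(S)+b\sum_t|H_t|^2\Big]\le(\tfrac12+3\gamma)v+3\tau\sum_t\E(\|A_t\|-\gamma^2)_+ .
\end{equation}
If $B=1$, the last sum is zero. Otherwise $B\tau\le\gamma^3$. The martingale
\[
M_t=\sum_{t_0\le s<t}\big(\|H_s\|-\E[\|H_s\|\mid\F_s]\big)
\]
satisfies $\E M_t^2\le v$ and $\|A_t\|\le\gamma^3+M_t$. Hence
\[
(\|A_t\|-\gamma^2)_+\le(M_t-\gamma^2/2)_+\le M_t^2/(2\gamma^2).
\]
The last term of \eqref{eq:sumstep} is therefore at most $3B\tau v/(2\gamma^2)\le\frac32\gamma v$. This proves the lemma with $X^\circ$ in place of $X$ and $\frac92\gamma$ in place of $5\gamma$.

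Finally,
\[
|\Theta(X)-\Theta(X^\circ)|\le\|X-X^\circ\|_1\Big(\|S\|+3b\|S\|^2+3b\sum_t\|H_t\|^2\Big).
\]
Given $\F_{t_0}$, the bracket has expectation at most $5B\tau$, since $B\tau\le1$. By \eqref{eq:factor}, replacing $X^\circ$ by $X$ costs at most $5B\tau p\le\gamma v/2$. For the exact splitting it costs nothing.
\end{proof}

The last lemma controls the sampling noise $\Delta_t=\Phi(X_t,\xi_t)-F(X_t)$.

\begin{lemma}\label{lem:noise}
$\E\,\lambda_{\max}\big(\sum_{t<T}\Delta_t\big)\le C\sqrt{2T\log n}$.
\end{lemma}
\begin{proof}
Put $U_t=\eta\sum_{s<t}\Delta_s$ and $U_t'=U_t-\eta F(X_t)$, so that $U_{t+1}=U_t'+\eta\Phi(X_t,\xi_t)$. By \eqref{eq:smooth} and then by conv exity,
\[
\E[\psi(U_{t+1})\mid\F_t]\le\psi(U_t')+\eta\ip{\nabla\psi(U_t')}{F(X_t)}+\tau^2/2\le\psi(U_t)+\tau^2/2 .
\]
Thus $\E\lambda_{\max}(U_T)\le\log n+T\tau^2/2=2\log n$. Divide by $\eta$.
\end{proof}

We can now state the rate and the cost of DM-SMD.

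\begin{thm}\label{thm}
Let Assumption \ref{ass} hold, and let $n\ge2$, $T\ge2\log n$ and $0<\gamma\le1/100$. With either splitting, Algorithm \ref{alg} makes $T$ oracle calls, all at points of $\X$, and
\begin{equation}\label{eq:main}
\E[G(\overline X_T)]\le\E[\Res_T]\le2\sqrt2\,(1+4\gamma)\,C\sqrt{\frac{\log n}T}<3C\sqrt{\frac{\log n}T}.
\end{equation}
\begin{itemize}
\item[(a)] With the exact splitting, it computes $O(\sqrt{T\log n}\,\log(nT))$ matrix exponentials. Apart from these, an iteration needs at most two products of $n\times n$ matrices and $\tO(n^2)$ other operations.
\item[(b)] With the sketched splitting, it computes no matrix exponential, and every query has rank $\tO(\kappa\sqrt T)$. The expected total number of operations is
\begin{equation}\label{eq:cost}
\tO\Big(mT\big(\kappa+\min\{\kappa T^{1/4},\,nT^{-1/4}\}\big)\Big).
\end{equation}
This includes computing the $m$ relevant entries of every query and a factor of $\overline X_T$.
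\end{itemize}
\end{thm}
\begin{proof}
By Lemmas \ref{lem:gain} and \ref{lem:pot}, in every epoch
\[
\E\Big[\psi(Y+S)-\psi(Y)-\sum_t\ip{H_t}{X_t}\Big]\le(\tfrac12+7\gamma)B\tau^2 .
\]
There are $J=\lceil T/B\rceil$ epochs, and $JB\le(1+\gamma)T$ by \eqref{eq:B}. Sum over the epochs and use $T\tau^2=2\log n$. This gives
\[
\E\Big[\lambda_{\max}(Y_T)-\sum_{t<T}\ip{H_t}{X_t}\Big]\le\log n+(1+14\gamma)(1+\gamma)\log n\le(2+16\gamma)\log n .
\]
After division by $\eta$,
\[
\E\sup_{Z\in\X}\sum_{t<T}\ip{\Phi(X_t,\xi_t)}{X_t-Z}\le(1+8\gamma)C\sqrt{2T\log n}.
\]
The quantity $T\Res_T$ exceeds this supremum by at most $\lambda_{\max}(\sum_t\Delta_t)-\sum_t\ip{\Delta_t}{X_t}$. The last sum has mean zero, so Lemma \ref{lem:noise} gives \eqref{eq:main}. The constant there is below $2.95$.

(a) By \eqref{eq:B}, $J\le1+2T\tau/\mu=O(\ell\sqrt{T\log n})$. Each epoch needs one exponential, and its first iteration forms $RR^\top$. Every other iteration uses one product for the tilt and one to form $\widetilde W_j\widetilde W_j^\top$. It then adds $L+1$ stored matrices.

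(b) Each $Y_t$ is supported on the $m$ given positions, so it multiplies a vector in $O(m)$ operations. The entries of $ww^\top$ at these positions also cost $O(m)$ for each new column $w$. We store these entries group by group, and assembling a query then costs $O(m\ell)$.

In one epoch, group $j$ is tilted at most $B/2^{j+1}$ times, and it has at most $2^jk_*$ columns. By \eqref{eq:sizes}, all tilts together cost $O(mk_*LT)=\tO(m\kappa T)$.

A splitting costs $O(mkq+q^2)$, with $q$ as in Lemma \ref{lem:poly}. Since $\E\|Y_t\|^2\le(T\tau)^2=2T\log n$, we have $\E q^2=\tO(\sqrt T)$ and $\E q=\tO(T^{1/4})$. Also,
\[
Jk\le\min\{2k_*JB,\ JN\}=\tO\big(\min\{\kappa T,\ n\sqrt T\}\big).
\]
Adding these costs gives \eqref{eq:cost}. Each query has rank at most $k\le2k_*B=\tO(\kappa\sqrt T)$.

To factor $\overline X_T$, list every group that was used and scale it by the square root of the fraction of iterations that used it. The list has $\tO(\kappa T)$ columns.
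\end{proof}

By \eqref{eq:cost}, the average cost of an iteration is $\tO(m\sqrt{\kappa n})$ for every $T$. It is $\tO(m\kappa)$ once $T\ge(n/\kappa)^4$. For bounded $\kappa$, the latter is the cost of reading one sample, up to logarithms.

\section{Application to diagonal constraints}\label{sec:app}
Let $A\in\mathbb S_n$ have $m$ nonzero entries and no zero row. Consider
\begin{equation}\label{eq:sdp}
\mathrm{OPT}=\max\{\ip AZ:\ Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.
\end{equation}
When $A$ is a graph Laplacian, this is the MaxCut relaxation. We measure the error relative to $\sum_{ij}|A_{ij}|$, as in \cite{LP}.

\begin{col}
For $0<\epsilon\le1$, a factor of a feasible matrix $Z$ for \eqref{eq:sdp} with
\[
\E\ip AZ\ge\mathrm{OPT}-\epsilon\sum_{ij}|A_{ij}|
\]
can be computed in $\tO(m/\epsilon^{5/2})$ expected operations.
\end{col}
\begin{proof}
Scale $A$ so that $\sum_{ij}|A_{ij}|=1$. Put $d_i=\sum_j|A_{ij}|$, $\Lambda=\operatorname{diag}(d_i)$ and $\widehat A=\Lambda^{-1/2}A\Lambda^{-1/2}$. Since $\Lambda\pm A\succeq0$, we have $\|\widehat A\|\le1$. The convex function
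\[
f(X)=-\ip{\widehat A}X+2\sum_i|X_{ii}-d_i|
\]
has the subgradient mapping $F(X)=-\widehat A+2\operatorname{diag}(\operatorname{sign}(X_{ii}-d_i))$. Here $C=3$ and $\kappa=2$, and at most $2m$ positions are involved. If $Z^*$ solves \eqref{eq:sdp}, then $\Lambda^{1/2}Z^*\Lambda^{1/2}\in\X$. Hence $\min_\X f\le-\mathrm{OPT}$.

Apply Theorem \ref{thm}(b) with $T=\lceil81\epsilon^{-2}\log n\rceil$. Within the stated cost, it gives a factor of a matrix $X\in\X$ with $\E f(X)\le-\mathrm{OPT}+\epsilon$.

Normalize the rows of this factor, replacing a zero row by any unit vector, and let $Z$ be their Gram matrix. With $\theta_i=\sqrt{X_{ii}/d_i}$, we have $\ip{\widehat A}X=\sum_{ij}A_{ij}\theta_i\theta_jZ_{ij}$. The product $\theta_i\theta_j$ lies between $\theta_i^2$ and $\theta_j^2$, so $|\theta_i\theta_j-1|\le|\theta_i^2-1|+|\theta_j^2-1|$. Since $|Z_{ij}|\le1$,
\[
\ip AZ\ge\ip{\widehat A}X-2\sum_id_i|\theta_i^2-1|=-f(X).\qedhere
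\]
\end{proof}

\section{Conclusion}\label{sec:concl}
The gap bound of \cite{MYF} can be attained for every monotone stochastic VI on $\X$ with $\tO(\sqrt T)$ matrix exponentials in place of $T$. When $\kappa$ is bounded, the total work is $\tO(m\epsilon^{-5/2})$, even for nonlinear and discontinuous mappings.

The improvement is in computation, since the order of the oracle bound was already optimal. For dense problems with $\kappa$ of order $n$, we replace most exponentials by matrix products but do not lower the exponent of $n$. The constants are large and the arithmetic is exact, and we report no experiments. We do not know whether the factor $T^{1/4}$ in \eqref{eq:cost} can be removed.

\section{Appendix}
\textbf{Proof of Lemma \ref{lem:poly}.} We use two known results.

First, let $A$ be positive definite and $0<\epsilon,p'\le1/2$. From a random start, $O(\epsilon^{-1/2}\log(n/p'))$ Lanczos steps give an estimate in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. With probability at least $1-p'$, this estimate is at least $(1-\epsilon)\lambda_{\max}(A)$ \cite{KW}.

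Second, for $\beta>0$ and $0<\epsilon\le1/2$, some polynomial of degree $O(\sqrt{\max\{\beta,\log(1/\epsilon)\}\log(1/\epsilon)})$ approximates $e^{-x}$ within $\epsilon$ on $[0,\beta]$ \cite{SV}. Chebyshev interpolation of degree $d$ loses only a factor $O(\log d)$ in the error, and its coefficients cost $O(d^2)$ operations.

Apply the first result to $I+Y^2$ with $\epsilon=1/2$ and $p'=p/8$. Let $\beta$ be the square root of twice the estimate. Then $\sqrt2\le\beta\le\sqrt{2+2\|Y\|^2}$, and $\beta>\|Y\|$ if the run succeeds. Apply the same result to $Y+\beta I$ with $\epsilon=1/(2\beta)$ and $p'=p/8$. Let $\lambda$ be the new estimate plus $1-\beta$. With probability at least $1-p/4$, both runs succeed, and then
\[
\lambda_{\max}(Y)\le\lambda\le\lambda_{\max}(Y)+1 .
\]
In that case the spectrum of $(\lambda I-Y)/2$ lies in $[0,\beta+1]$. Put $K=e^{(Y-\lambda I)/2}$. The second result, with accuracy $p/(16\sqrt n)$, gives $P$ of degree $O(q)$ with $\|P(Y)-K\|_F\le p/16$.

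Since $\|K\|_F\ge e^{-1/2}$, we get $\big\|R-K/\|K\|_F\big\|_F\le p/4$. Hence $\|RR^\top-\nabla\psi(Y)\|_1\le p/2$. If a run fails, this distance is at most $2$, and \eqref{eq:factor} follows. \qed

\medskip
The proof of Lemma \ref{lem:split} uses the embedding property of the randomized Hadamard transform.

\begin{lemma}[\cite{Tropp,BG}]\label{lem:srht}
There is an absolute constant $c_0$ with the following property. Let $\Gamma'$ consist of $r$ columns sampled as in Definition \ref{def:sketch}. Fix a subspace of $\mathbb R^n$ of dimension at most $d$, and let $0<\epsilon,p'<1/2$. Suppose that $r\ge c_0\epsilon^{-2}d\log^2(N/p')$ or $r=N$. Then, with probability at least $1-p'$, every $x$ in the subspace satisfies
\begin{equation}\label{eq:embed}
\big|\,r^{-1}\|\Gamma'^\top x\|^2-\|x\|^2\big|\le\epsilon\|x\|^2 .
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:split}.} For the exact splitting, $\widehat X=Z_j=X$ and $\alpha_j=2^{j-L}$ for $j<L$, so there is nothing to prove. Consider the sketched splitting.

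\textit{A deterministic step.} Let $\mathcal M\subseteq\mathbb S_n$ be a subspace containing $I$. Suppose that \eqref{eq:embed} holds with $\epsilon\le1/10$ on each of the $n$ spaces $\{R^\top Au_i:A\in\mathcal M\}$. Put $\widetilde R=R\Gamma'/\sqrt r$. Polarization on each space and the Cauchy--Schwarz inequality give, for $A,A'\in\mathcal M$,
\begin{equation}\label{eq:bil}
|\ip{A\widetilde R}{A'\widetilde R}-\ip{AR}{A'R}|\le\epsilon\sum_i\|R^\top Au_i\|\,\|R^\top A'u_i\|\le\epsilon\|AR\|_F\|A'R\|_F .
\end{equation}
Taking $A=A'=I$ gives $\|\widetilde R\|_F^2\in[1-\epsilon,1+\epsilon]$. Let $\widetilde Z=\widetilde R\widetilde R^\top/\|\widetilde R\|_F^2$.

By subtracting multiples of $I$, we may assume that $\ip XA=\ip X{A'}=0$. Then $\|AR\|_F=|A|_X$ and $\ip{AR}{A'R}=\Cov_X(A,A')$. Relation \eqref{eq:bil} now yields
\begin{align}
|\ip{\widetilde Z-X}A|&\le\frac\epsilon{1-\epsilon}|A|_X\le2\epsilon|A|_X,\label{eq:e1}\\
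|\Cov_{\widetilde Z}(A,A')-\Cov_X(A,A')|&\le\Big(\frac{2\epsilon}{1-\epsilon}+\frac{\epsilon^2}{(1-\epsilon)^2}\Big)|A|_X|A'|_X\le3\epsilon|A|_X|A'|_X .\label{eq:e2}
\end{align}

\textit{Part (a).} Take $\mathcal M=\V$, $\Gamma'=\Gamma$, $\epsilon=\delta/\sqrt B$ and $p'=p/(2n)$. The $n$ spaces have dimension at most $\kappa$, and they are fixed before $\Gamma$ is drawn. Lemma \ref{lem:srht} applies because $k=N$ or $k=2k_*B$. Let $\mathcal A$ be the event that \eqref{eq:embed} holds on all $n$ spaces. It has probability at least $1-p/2$. On $\mathcal A$ we have $\widetilde Z=\widehat X$. By \eqref{eq:B},
\[
2\epsilon=\frac{\gamma\mu}{2\sqrt B}\le\gamma\tau\sqrt B=\gamma\sqrt v .
\]
So \eqref{eq:e1} proves (a).

\textit{Part (b).} The matrix $S_D$ depends on $\Gamma$, but the subspace $\V+\mathbb RS_D$ does not. To see this, put
\[
\Psi_D=-\eta\sum_{t\in D,\ t<T}\Phi(I/n,\xi_t).
\]
By the definition of $\V$, we have $S_D-\Psi_D\in\V$. Hence $\mathcal M:=\V+\mathbb RS_D=\V+\mathbb R\Psi_D$. By Assumption \ref{ass}(c), $\Gamma$ is independent of $(R,\Psi_D)$.

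Condition on $(R,\Psi_D)$. Apply Lemma \ref{lem:srht} to the $k_j\ge k_*$ columns of group $j$, with $d=\kappa+1$, $\epsilon=\delta$ and $p'=p/(2n)$. With probability at least $1-p/2$, relation \eqref{eq:embed} holds on all $n$ spaces. Let $\mathcal A_D$ be the intersection of this event with $\mathcal A$. It belongs to $\F_{\min D'}$ and has probability at least $1-p$.

On $\mathcal A_D$ we have $\widetilde Z=Z_j$. Since $3\delta\le\mu$, relation \eqref{eq:e2} gives the covariance bound. Finally,
\[
\alpha_j\ge\frac{(1-\delta)k_j}{(1+\delta)k}\ge\frac{k_j}{2k}\ge2^{j-L-2},
\]
which completes the proof. \qed

\end{document}
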